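# Decentralized Spectral Clustering by Dynamic Mode Decomposition with Logarithmically Many Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Klus, and Sahai proved that a node of an $N$-node graph can recover the Laplacian eigenvalues and its own eigenvector entries by applying dynamic mode decomposition (DMD) to $4N$ local snapshots of a wave. We prove an error bound for the same computation on shorter records. With high probability over the random initial condition, the error is at most a polynomial factor times the square of a best polynomial approximation error on the spectrum. The bound vanishes for long records, and it decays exponentially when the spectrum has a gap. Consequently, $O((k\log N+\log(1/\varepsilon))/\sqrt{\lambda_{k+1}-\lambda_k})$ snapshots give the first $k$ eigenpairs to accuracy $\varepsilon$ and reproduce sign based spectral clustering exactly, provided that the relevant spacings, eigenvector entries, and relative degrees are at least inverse polynomial in $N$. Mirroring the record in time doubles the guaranteed rate. We construct graphs on which no estimator of $\lambda_2$ from a node's snapshots improves on this rate or on the order of the snapshot count.

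## I. Introduction

Agents in a large network often need to know which community they belong to, although none of them has access to the whole graph. Spectral clustering reads this information from the first few eigenvectors of the graph Laplacian [1]. When these eigenvectors are computed by exchanges between neighbors, the main cost is the number of communication rounds.

Sahai, Speranzon, and Banaszuk [2] proposed to evolve a wave equation on the graph from random initial data and to take a fast Fourier transform (FFT) at each node. Zhu, Klus, and Sahai [3] replaced the FFT by DMD [4]. Their main result states that $2N\times2N$ delay matrices, built from $4N$ snapshots, give the exact eigenvalues and scaled eigenvector entries. For first order network dynamics, exact recovery from $2N$ observations is established in [5], [6]. All of these guarantees require a record long enough to identify every mode. Shorter records worked in the experiments of [3], where their length was chosen empirically, and Klus and Zhu [6] ask whether the number of delays can be reduced.

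Convergence with fewer samples than modes is understood in several other settings. The classical example is the symmetric Lanczos method [7]. For signals with nonnegative amplitudes, Shen et al. [8] give an exponential bound for the extreme frequency found by DMD, and Stroschein et al. [9] analyze filter diagonalization in a prescribed band. Ding et al. [10] analyze ESPRIT when the unwanted modes have small total amplitude. At a node of a graph, however, the amplitudes have both signs, and the unwanted modes may carry almost all of the signal. DMD is then an oblique projection method, or equivalently a Padé approximation. Such methods can break down [11] and produce spurious poles [12].

In this work, we show that the random initial condition already used in [2], [3] controls both problems. Proposition 1 extends the main result of [3] to $K\times K$ delay matrices for every $K\ge3$, without filtering the signal or truncating singular values. Proposition 2 shows that spurious modes can be discarded locally, so that logarithmically many rounds suffice for clustering. Proposition 3 gives the matching lower bound for eigenvalue estimation.

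Section II develops the error bound and the clustering algorithm. Section III presents the lower bound. Section IV compares the results with existing decentralized methods, and Section V concludes.

## II. Decentralized approach

### A. Spectral clustering

Consider a connected undirected graph on $N\ge2$ nodes with weighted adjacency matrix $\mathbf W$, degree matrix $\mathbf D$, and Laplacian $\mathbf L=\mathbf I-\mathbf D^{-1}\mathbf W$. Put $\pi_l=\mathbf D_{ll}/\operatorname{tr}\mathbf D$ and $\nu=1/\min_l\pi_l$. Then $\nu\ge N$, and $\nu\le N^2$ for unweighted graphs.

The matrix $\mathbf L$ is self-adjoint for the inner product $\sum_l\pi_lx_ly_l$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$. We take real eigenvectors $\mathbf v^{(j)}$ that are orthonormal for this inner product, with $\mathbf v^{(1)}=\mathbf 1$. Let $\Delta_j$ be the distance from $\lambda_j$ to the nearest different eigenvalue. Sign based spectral clustering labels node $l$ by the signs of $v_l^{(2)},\dots,v_l^{(k)}$.

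Fix a node $l$. After rotating the basis within each eigenspace, at most one basis vector of that eigenspace is nonzero at $l$. The eigenvalues indexed by $S=\{j:v^{(j)}_l\ne0\}$ are then distinct. The other eigenvalues do not appear in the signal at $l$.

### B. Wave equation based clustering

As in [3], let $0<c<\sqrt2$, draw $\mathbf u(0)$ uniformly from $[0,1]^N$, set $\mathbf u(-1)=\mathbf u(0)$, and iterate

$$\mathbf u(t)=2\mathbf u(t-1)-\mathbf u(t-2)-c^2\mathbf L\mathbf u(t-1).\tag{1}$$

Write $\mathbf u(0)=\sum_jb_j\mathbf v^{(j)}$. Node $l$ seeks $\lambda_j$ and the scaled eigenvector entry $a_j=b_jv_l^{(j)}$. Orthonormality gives $\sum_jb_j^2\le1$ and $\sum_j(v_l^{(j)})^2=1/\pi_l$. By the Cauchy–Schwarz inequality,

$$|b_j|\le1,\qquad \sum_j|a_j|\le\sqrt\nu,\qquad \|\mathbf v^{(j)}\|_1\le\nu.\tag{2}$$

Define $\omega_j\in[0,\pi)$ by $2\cos\omega_j=2-c^2\lambda_j$. Substitution in (1) verifies that

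$$u_l(t)=\sum_{j\in S}a_j\,\frac{\cos((t+\frac12)\omega_j)}{\cos(\omega_j/2)}.$$

This formula extends the signal to negative times, with $u_l(-1-t)=u_l(t)$. From the $T$ snapshots $u_l(0),\dots,u_l(T-1)$ we form a record $y(t)=u_l(t-\tau)$, $0\le t<2K$, in one of two ways:

- The *forward record* has $\tau=0$ and $T=2K$. This is the record used in [3].
- The *mirrored record* has $\tau=K$ and $T=K$. The same symmetry is used in Prony's method for Chebyshev expansions [13].

All results of this section hold for both records.

Let $z_j=e^{\mathrm i\omega_j}$, $Z_j=\{z_j,\bar z_j\}$, and $Z=\bigcup_{j\in S}Z_j$. The number of modes is $J=|Z|\le2N-1$. We have $y(t)=\sum_{z\in Z}\alpha(z)z^t$, where $\alpha(1)=a_1$ and, for $j\ge2$,

$$\alpha(z_j)=\tfrac12a_j\bigl(1+\mathrm i\tan(\omega_j/2)\bigr)z_j^{-\tau},\qquad \alpha(\bar z_j)=\overline{\alpha(z_j)}.$$

Put $\sigma=c\sqrt{\lambda_2(1-c^2/2)}$. Since $\sin^2\omega_j=c^2\lambda_j(1-c^2\lambda_j/4)$, for $j\ge2$ we have

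$$\sin\omega_j\ge\sigma,\qquad |a_j|/2\le|\alpha(z_j)|\le|a_j|/\sigma.\tag{3}$$

### C. Dynamic Mode Decomposition for short records

Let $\mathbf X=(y(s+t))$ and $\mathbf Y=(y(s+t+1))$, where $0\le s,t<K$. The *DMD eigenvalues* are the nonzero eigenvalues $\mu$ of $\mathbf A=\mathbf Y\mathbf X^+$. The *amplitudes* $\hat\alpha(\mu)$ are the coefficients of the first column of $\mathbf X$ in the corresponding eigenvectors, each scaled to have first entry one. These are the quantities computed by [3, Algorithm 1]. With $\Lambda(z)=(2-z-z^{-1})/c^2$, the resulting estimates are

$$\hat\lambda(\mu)=\operatorname{Re}\Lambda(\mu),\qquad \hat a(\mu)=2\operatorname{Re}\bigl(\hat\alpha(\mu)\mu^\tau\bigr).$$

If $K\ge J$ and no $\alpha(z)$ vanishes, then the DMD eigenvalues are the points of $Z$ and $\hat\alpha=\alpha$ [3, Lemma 2 and Proposition 1]. The estimates are then exact. Our concern is the case $K<J$.

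For a function $f$ on $Z$, write

$$\langle f\rangle=\sum_{z\in Z}\alpha(z)f(z),\qquad \|f\|_\alpha=\sum_{z\in Z}|\alpha(z)|\,|f(z)|.$$

Let $\langle f\rangle_i$ be the part of the first sum over $Z_i$, and let $\partial_i=\partial/\partial b_i$. If $f$ does not depend on $b=(b_1,\dots,b_N)$, then $b_i\partial_i\langle f\rangle=\langle f\rangle_i$.

The first lemma records the classical relation between Prony's method and Gaussian quadrature in the form we need.

**Lemma 1.** *Let $K<J$ and $\tilde Q(z)=\det(z\mathbf X-\mathbf Y)$.*

*(a) The coefficients of $\tilde Q$ are polynomials in $b$ of degree at most two in each $b_i$. The polynomials $\det\mathbf X$, the discriminant of $\tilde Q$, and $\tilde Q(w)$ for fixed $w\notin Z$ are not identically zero.*

*(b) Suppose that $\det\mathbf X$, the discriminant, and $\tilde Q(0)$ are nonzero. Then the DMD eigenvalues are the $K$ distinct roots of the real polynomial $Q=\tilde Q/\det\mathbf X$, their amplitudes are nonzero, and*

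$$\langle f\rangle=\sum_\mu\hat\alpha(\mu)f(\mu)\qquad\text{for all polynomials with }\deg f<2K.\tag{4}$$

*Proof.* With $\boldsymbol\phi(z)=[1,z,\dots,z^{K-1}]^T$, we have $\mathbf X=\langle\boldsymbol\phi\boldsymbol\phi^T\rangle$ and $\mathbf Y=\langle z\boldsymbol\phi\boldsymbol\phi^T\rangle$. In the pencil $z\mathbf X-\mathbf Y$, each $b_i$ multiplies a matrix of rank at most two, which gives the degree bound. Since $Z$ consists of $1$ and conjugate pairs, we can choose $b$ so that exactly $K$ of the $\alpha(z)$ are nonzero. The corresponding Vandermonde matrix is invertible. For this $b$, therefore, $\mathbf X$ is invertible and the roots of $\tilde Q$ are those $K$ points. This proves (a).

For (b), the Hankel structure shows that $\mathbf A=\mathbf Y\mathbf X^{-1}$ is the companion matrix of $Q$, with eigenvectors $\boldsymbol\phi(\mu)$. The definition of the amplitudes gives (4) for $\deg f<K$. The last row of $\mathbf A\mathbf X=\mathbf Y$ states that $\langle Qp\rangle=0$ whenever $\deg p<K$. Division by $Q$ now gives (4) in general. Finally, $\mathbf X=\sum_\mu\hat\alpha(\mu)\boldsymbol\phi(\mu)\boldsymbol\phi(\mu)^T$ has rank $K$, so no amplitude vanishes. ∎

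For a failure probability $0<\delta<1$ and nonreal $\zeta$, define

$$R=\frac{400N^3\nu}{\delta},\qquad r=\frac{16N}{R},\qquad H(\zeta)=\frac{R(1+|\zeta|)^2}{\sigma|\operatorname{Im}\zeta|}.$$

The randomness enters through the next lemma. It varies one random parameter at a time, as in the resolvent estimates of Aizenman and Molchanov [14].

**Lemma 2.** *Let $F$ be a nonzero complex polynomial in $b$ of degree at most $12N$ in each variable. With probability at least $1-\delta$, we have $F(b+s\mathbf e_i)\ne0$ for all $i$ and all complex $s$ with $|s|<r$.*

*Proof.* Varying $b_i$ moves $\mathbf u(0)$ along a line parallel to $\mathbf v=\mathbf v^{(i)}$. On almost every such line, $F$ is a nonzero polynomial in $b_i$ with at most $12N$ complex zeros. The real values of $b_i$ within $r$ of a zero occupy Euclidean length at most $24Nr\|\mathbf v\|_2$ on the line. The projection of the unit cube onto $\mathbf v^\perp$ has area $\|\mathbf v\|_1/\|\mathbf v\|_2$. By Fubini's theorem and (2), the failure probability for this $i$ is at most $24Nr\nu$. Summing over $i$ gives $24N^2r\nu\le\delta$. ∎

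For a DMD eigenvalue $\mu$, let $\ell_\mu(z)=Q(z)/((z-\mu)Q'(\mu))$ be its Lagrange polynomial. The next lemma replaces the positivity available in the Lanczos method. Its proof expresses certain signed sums as derivatives with respect to $b$ and bounds these derivatives by complex analysis. The use of a covering theorem to control the motion of a root goes back to Smale [15].

We need Bloch's theorem with the constant of Ahlfors [16]: if $\varphi$ is holomorphic on $|s|<r$, then its image contains a disc of every radius less than $\frac{\sqrt3}{4}r|\varphi'(0)|$.

**Lemma 3.** *Let $K<J$ and fix a nonreal $w\notin Z$. With probability at least $1-\delta$, Lemma 1(b) applies, $Q(w)\neq0$, all $|b_i|\ge r$, and the following statements hold.*

*(a) With $q=Q/Q(w)$, every polynomial $P$ with $\deg P\le K$ and $P(w)=1$ satisfies*

$$\Bigl\|\frac{q^2}{z-w}\Bigr\|_\alpha\le H(w)^2\,\Bigl\|\frac{P^2}{z-w}\Bigr\|_\alpha.\tag{5}$$

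*(b) Every nonreal DMD eigenvalue $\mu$ satisfies*

$$\|(z-\mu)\ell_\mu^2\|_\alpha\le H(\mu)\operatorname{dist}(\mu,Z)\,|\hat\alpha(\mu)|.\tag{6}$$

*Proof.* Put $U=\langle\tilde Q/(z-w)\rangle$, which has degree at most three in each $b_i$. Let $F$ be the product of those polynomials in the following list that are not identically zero:

$$\textstyle\prod_ib_i,\quad \det\mathbf X,\quad \operatorname{disc}\tilde Q,\quad U,\quad \tilde Q(\zeta)\ \text{ for }\zeta\in Z\cup\{0,w\}.$$

Its degree in each variable is at most $1+2+2(2K-2)+3+2(J+2)\le12N$. We work on the event of Lemma 2 for this $F$. Together with Lemma 1(a), this gives the first three assertions.

*Conjugate modes do not cancel.* Let $\zeta$ be nonreal, with $\zeta\notin Z$ or $Q(\zeta)=0$, and let $f$ be a constant multiple of $Q^2/(z-\zeta)$. We claim that

$$\|f\|_\alpha\le\frac{H(\zeta)}R\sum_{i\in S}|\langle f\rangle_i|.\tag{7}$$

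We check this on each $Z_i$. For $i=1$ there is a single term, and $H(\zeta)\ge R$. If $\zeta\in Z_i$, both terms vanish. Otherwise, since $Q$ is real, the moduli of the two terms are proportional to $1/x$ and $1/x'$, where $x=|z_i-\zeta|$ and $x'=|\bar z_i-\zeta|$. The claim follows from the reverse triangle inequality and

$$\frac{|1/x-1/x'|}{1/x+1/x'}=\frac{|x^2-x'^2|}{(x+x')^2}\ge\frac{4\sin\omega_i\,|\operatorname{Im}\zeta|}{4(1+|\zeta|)^2}\ge\frac R{H(\zeta)}.$$

*Proof of (a).* By (4), $\langle qp\rangle=0$ for $\deg p<K$. Hence $\Psi=\langle qP/(z-w)\rangle$ has the same value for all admissible $P$. Taking $P=1$ gives $\Psi=U/\tilde Q(w)$. Either $U$ is identically zero, or the numerator and denominator together have at most five zeros in the variable $b_i$, all at distance at least $r$ from its actual value. In both cases $|\partial_i\Psi|\le5|\Psi|/r$.

Taking $P=q$ gives $\Psi=\langle q^2/(z-w)\rangle$. The polynomial $\partial_iq$ has degree at most $K$ and vanishes at $w$, so $\langle q\,\partial_iq/(z-w)\rangle=0$. Therefore

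$$b_i\partial_i\Psi=\langle q^2/(z-w)\rangle_i.$$

By (7), $|b_i|\le1$, $5N/r\le R$, and the Cauchy–Schwarz inequality,

$$\Bigl\|\frac{q^2}{z-w}\Bigr\|_\alpha\le H(w)|\Psi|\le H(w)\Bigl\|\frac{q^2}{z-w}\Bigr\|_\alpha^{1/2}\Bigl\|\frac{P^2}{z-w}\Bigr\|_\alpha^{1/2}.$$

This proves (5).

*Proof of (b).* Replace $b$ by $b+s\mathbf e_i$ and call the resulting polynomial $\tilde Q_s$. For $|s|<r$, its leading coefficient and discriminant do not vanish. Its roots are therefore $K$ holomorphic functions of $s$ that never coincide. Let $\mu(s)$ be the root with $\mu(0)=\mu$. We show that

$$|\partial_i\mu|\le\frac{16}r\operatorname{dist}(\mu,Z).\tag{8}$$

We may assume that $\mu(s)$ is not constant. For fixed $\zeta\in\mathbb C$, the function $s\mapsto\tilde Q_s(\zeta)$ is a polynomial of degree at most two. If it vanishes identically, then another root is constantly $\zeta$, and $\mu(s)$ omits $\zeta$. Thus $\mu(s)$ takes each value at most twice. By the same observation and the choice of $F$, it omits every $\zeta\in Z$.

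For $\zeta\in Z$, the function $\varphi(s)=\log(\mu(s)-\zeta)$ is consequently holomorphic on $|s|<r$. Its image contains no disc of radius greater than $2\pi$, since such a disc contains three points with the same exponential. Bloch's theorem gives $|\varphi'(0)|\le8\pi/(\sqrt3\,r)<16/r$, which proves (8).

Now hold $f=(z-\mu)\ell_\mu^2$ fixed and differentiate (4) with respect to $b_i$. This polynomial has degree $2K-1$ and vanishes at every DMD eigenvalue. Its derivative is one at $\mu$ and zero at the others. Hence

$$\langle f\rangle_i=\hat\alpha(\mu)\,b_i\partial_i\mu.$$

Combining this with (7), (8), and $16N/r=R$ proves (6). ∎

### D. Accuracy of the eigenvalues and eigenvector entries

For $K\ge3$ and $j\ge2$, define

$$\mathcal E_j(K)=\min_f\ \max_{i:\ \lambda_i\notin\{0,\lambda_j\}}|f(\lambda_i)|^2.$$

The minimum is over real polynomials with $f(\lambda_j)=1$ and $\deg f\le\lfloor(K-3)/2\rfloor$, and an empty maximum is zero. The following is our main result.

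**Proposition 1.** *Let $K\ge3$, $j\in S\setminus\{1\}$, and $0<\delta,\varepsilon<1$. Let*

$$B\ge\max\Bigl\{\frac{400N^3\nu}{\delta},\ \frac1\sigma,\ \frac2{c^2\Delta_j},\ \frac1{|v_l^{(j)}|}\Bigr\},\tag{9}$$

*and suppose that $B^{24}\mathcal E_j(K)\le\varepsilon$. With probability at least $1-\delta$, DMD at node $l$ has exactly one eigenvalue $\mu$ within distance $B^{-5}$ of $z_j$, and*

$$|\mu-z_j|\le B^{-8}\varepsilon,\qquad |\hat\lambda(\mu)-\lambda_j|\le\varepsilon,\qquad |\hat a(\mu)-a_j|\le\varepsilon|a_j|.\tag{10}$$

*Proof.* Every $z\in Z\setminus\{z_j\}$ satisfies $|z-z_j|\ge1/B$. Indeed, $|\bar z_j-z_j|\ge2\sigma$, and for the other points the real parts differ by at least $c^2\Delta_j/2$. If $K\ge J$, DMD is almost surely exact and the assertion follows.

Assume that $K<J$. From (2), (3), and (9),

$$B\ge6400,\quad 16K\le B,\quad \|1\|_\alpha\le B^2,\quad H(\zeta)\le10B^3\ \text{ if }|\zeta-z_j|\le\frac1{2B}.\tag{11}$$

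*Existence.* Let $f$ attain $\mathcal E=\mathcal E_j(K)$, let $n=\lfloor(K-3)/2\rfloor$, and set

$$p(z)=\frac{(z-1)(z-\bar z_j)}{(z_j-1)(z_j-\bar z_j)}\Bigl(\frac z{z_j}\Bigr)^nf(\Lambda(z)).$$

This is a polynomial of degree at most $K-1$. It satisfies $p(z_j)=1$, and $|p|^2\le4B^4\mathcal E$ on $Z\setminus\{z_j\}$.

Put $\rho=B^{-9}\varepsilon$. By the maximum principle, there is a point $w$ with $|w-z_j|=\rho$ and $|p(w)|\ge1$. This point is nonreal, lies outside $Z$, and does not depend on $\mathbf u(0)$. We work on the event of Lemma 3 for this $w$. On that event,

$$|\alpha(z_j)|\ge r|v_l^{(j)}|/2\ge B^{-2}.\tag{12}$$

Take $P(z)=(z-z_j)p(z)/((w-z_j)p(w))$. For $z\in Z\setminus\{z_j\}$ we have $|z-z_j|^2/|z-w|\le2|z-z_j|\le4$. Hence $\|P^2/(z-w)\|_\alpha\le16B^6\mathcal E/\rho^2$. Keeping only the term $z=z_j$ on the left of (5) gives

$$\Bigl|\frac{Q(z_j)}{Q(w)}\Bigr|^2\le\rho B^2\cdot100B^6\cdot\frac{16B^6\mathcal E}{\rho^2}\le\frac{1600}B\le\frac14.$$

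Let $d$ be the distance from $z_j$ to the nearest root of $Q$. If $d>0$, then

$$2\le|Q(w)/Q(z_j)|\le(1+\rho/d)^K\le e^{K\rho/d}.$$

In all cases, $d\le2K\rho\le B^{-8}\varepsilon$.

*Uniqueness.* Let $\mu$ be any DMD eigenvalue within $B^{-5}$ of $z_j$. It is nonreal and at distance at least $1/(2B)$ from the other points of $Z$. By (6) and (11),

$$\sum_{z\ne z_j}|\alpha(z)||\ell_\mu(z)|^2\le20B^4|\mu-z_j|\,|\hat\alpha(\mu)|\le\tfrac14|\hat\alpha(\mu)|.\tag{13}$$

Since $\langle\ell_\mu^2\rangle=\hat\alpha(\mu)$ by (4), it follows that

$$|\hat\alpha(\mu)-\alpha(z_j)\ell_\mu(z_j)^2|\le20B^4|\mu-z_j|\,|\hat\alpha(\mu)|\le\tfrac14|\hat\alpha(\mu)|.\tag{14}$$

Suppose that $\mu'$ is a second such eigenvalue. Then $\langle\ell_\mu\ell_{\mu'}\rangle=0$ by (4). By (14), the term at $z_j$ in this sum has modulus at least $\frac34|\hat\alpha(\mu)\hat\alpha(\mu')|^{1/2}$. By (13) and the Cauchy–Schwarz inequality, the other terms contribute at most $\frac14|\hat\alpha(\mu)\hat\alpha(\mu')|^{1/2}$. This is impossible because the amplitudes are nonzero.

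*The estimates.* Let $\mu$ be the unique eigenvalue, so that $|\mu-z_j|=d$. Every other root $\mu'$ satisfies $|\mu-\mu'|\ge B^{-5}/2$. From

$$\ell_\mu(z_j)=\prod_{\mu'\ne\mu}\Bigl(1+\frac{z_j-\mu}{\mu-\mu'}\Bigr)$$

we obtain $|\ell_\mu(z_j)^2-1|\le e^{4KB^5d}-1\le B^6d/2$. Then (14) yields $|\hat\alpha(\mu)|\le2|\alpha(z_j)|$ and

$$|\hat\alpha(\mu)-\alpha(z_j)|\le B^6d\,|\alpha(z_j)|.\tag{15}$$

Moreover, $|\mu^\tau-z_j^\tau|\le(1+d)^K-1\le Bd$ and $a_j=2\operatorname{Re}(\alpha(z_j)z_j^\tau)$. Using (3),

$$|\hat a(\mu)-a_j|\le4B^6d\,|\alpha(z_j)|\le4B^7d\,|a_j|\le\varepsilon|a_j|.$$

Finally, $|\Lambda(\mu)-\lambda_j|\le3d/c^2\le3Bd\le\varepsilon$, where we used (9) and $\Delta_j\le2$. ∎

**Remark 1.** Interpolation gives $\mathcal E_j(K)=0$ for $K\ge2N-1$. Exact recovery is thus the endpoint of Proposition 1, and the mirrored record reaches it with $2N-1$ snapshots.

For shorter records, we use the standard Chebyshev estimate from the analysis of the Lanczos method [7]. Let $\mathcal T_n$ be the Chebyshev polynomial of the first kind.

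**Lemma 4.** *Let $\lambda_j<\gamma<\gamma'$. Suppose that, apart from $0$, $\lambda_j$, and $m$ other values, the spectrum lies in $[\gamma,\gamma']$. Then, for $K\ge2m+4$,*

$$\mathcal E_j(K)\le4\Bigl(\frac2{\Delta_j}\Bigr)^{2m}e^{-(K-2m-4)g},\qquad g=\operatorname{arccosh}\Bigl(1+\frac{2(\gamma-\lambda_j)}{\gamma'-\gamma}\Bigr).$$

*Proof.* Let $n=\lfloor(K-3)/2\rfloor-m$, so that $2n\ge K-2m-4$. The polynomial $\mathcal T_n(1+2(\gamma-\lambda)/(\gamma'-\gamma))/\cosh(ng)$ equals one at $\lambda_j$ and has modulus at most $2e^{-ng}$ on $[\gamma,\gamma']$. Multiply it by $(\lambda-\lambda_i)/(\lambda_j-\lambda_i)$ for each of the $m$ exceptional values. Each factor has modulus at most $2/\Delta_j$ on $[0,2]$. ∎

For a given graph, the error bound therefore decays like $e^{-gT/2}$ for the forward record and like $e^{-gT}$ for the mirrored record. The DMD computation uses no knowledge of $\gamma$, $\gamma'$, or $m$.

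### E. Cluster assignment

A node must still distinguish the eigenvalues of Proposition 1 from spurious ones. Algorithm 1 does this by a threshold test. Its inputs are $k$, $K$, and any sufficiently large $B$.

**Algorithm 1** (clustering at node $l$).

1. Draw $u_l(0)$ uniformly from $[0,1]$, set $u_l(-1)=u_l(0)$, and run (1) up to time $T-1$.
2. Form the forward or mirrored record and compute its DMD eigenvalues and amplitudes.
3. Keep the eigenvalues with $\operatorname{Im}\mu\ge B^{-3}$, $|\hat\alpha(\mu)|\ge B^{-3}$, and $\frac12\le|\mu|^K\le2$.
4. Sort them by increasing $\hat\lambda(\mu)$ and call the first $k-1$ of them $\mu_2,\dots,\mu_k$.
5. Return $\hat\lambda(\mu_j)$ and $\hat a(\mu_j)$ for $2\le j\le k$. The cluster label is the list of signs of the $\hat a(\mu_j)$.

**Proposition 2.** *Let $2\le k<N$ and $0<\delta,\varepsilon<1$. Suppose that $\lambda_2,\dots,\lambda_k$ are simple and that their eigenvectors have no zero entries. Put $G=\lambda_{k+1}-\lambda_k$. Let $B$ satisfy (9) for all nodes and all $2\le j\le k$, with $\delta/(Nk)$ in place of $\delta$. If*

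$$K\ge2k+\frac{22k\log B+\log(1/\varepsilon)}{\sqrt G},\tag{16}$$

*then, with probability at least $1-\delta$, each $\mu_j$ selected by Algorithm 1 satisfies (10) at every node. In particular, the algorithm returns exactly the partition given by the signs of $\mathbf v^{(2)},\dots,\mathbf v^{(k)}$.*

*Proof.* We use $\operatorname{arccosh}(1+x)\ge\sqrt x$ for $0\le x\le2$, and $\Delta_j\ge1/B$. Lemma 4 with $\gamma=\lambda_{k+1}$, $\gamma'=\gamma+2$, and $m=k-2$ gives

$$B^{24}\mathcal E_j(K)\le4(2B)^{2k-4}B^{24}e^{-(K-2k)\sqrt G}\le B^{13k}e^{-(K-2k)\sqrt G}\le\varepsilon.$$

Intersect the events used in the proof of Proposition 1 over all nodes and all $2\le j\le k$. At nodes with $K\ge J$, use instead the event of Lemma 2 for $F=\prod_ib_i$, which also gives (12). The intersection has probability at least $1-\delta$.

Fix a node. If $K\ge J$, DMD is exact, and $z_2,\dots,z_k$ pass step 3 and are selected in step 4.

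Let $K<J$. By (10), (12), and (15), the eigenvalues supplied by Proposition 1 pass step 3. Their estimates of $\lambda_j$ have errors at most $3B^{-7}$. These estimates are therefore correctly ordered and smaller than $\lambda_k+G/2$.

Suppose that another DMD eigenvalue $\mu$ passes step 3 and has $\hat\lambda(\mu)\le\lambda_k+G/2$. By uniqueness, $|\mu-z_j|>B^{-5}$ for $2\le j\le k$. Hence $\mu\notin Z$, and (6) gives $\|\ell_\mu^2\|_\alpha\le H(\mu)|\hat\alpha(\mu)|$. For $\deg P\le K$, equation (4) gives $\hat\alpha(\mu)P(\mu)=\langle\ell_\mu P\rangle$. By the Cauchy–Schwarz inequality and step 3,

$$|\hat\alpha(\mu)|\,|P(\mu)|^2\le H(\mu)\|P^2\|_\alpha\le9B^5\|P^2\|_\alpha.\tag{17}$$

Let $n=\lfloor(K-2k+1)/2\rfloor$ and take

$$P(z)=z^n\,\mathcal T_n\bigl(1+\lambda_{k+1}-\Lambda(z)\bigr)\,(z-1)\prod_{j=2}^k(z-z_j)(z-\bar z_j).$$

This polynomial has degree at most $K$, and $|P|\le2^{2k-1}$ on $Z$. Thus $\|P^2\|_\alpha\le4^{2k-1}B^2$.

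At $z=\mu$, the argument of $\mathcal T_n$ has real part at least $1+G/2$. All roots of $\mathcal T_n$ lie in $[-1,1]$, so its modulus there is at least $\mathcal T_n(1+G/2)\ge\frac12e^{n\sqrt{G/2}}$. In addition, $|\mu|^{2n}\ge\frac12$, $|\mu-1|\ge B^{-3}$, and $|\mu-z_j||\mu-\bar z_j|\ge B^{-6}$. By (16),

$$|P(\mu)|^2\ge\tfrac18B^{6-12k}e^{(K-2k)\sqrt{G/2}}\ge\tfrac18B^{6+3k}.$$

Now (17) gives $|\hat\alpha(\mu)|\le18\cdot16^kB^{1-3k}<B^{-3}$, which contradicts step 3.

Step 4 therefore selects the eigenvalues of Proposition 1. Since $\varepsilon<1$, the estimate $\hat a(\mu_j)$ has the sign of $b_jv_l^{(j)}$. The nonzero factor $b_j$ is common to all nodes, so the partitions agree. ∎

**Remark 2.** Fix $c$. If $\nu$, $1/\delta$, $1/\Delta_j$, and $1/|v_l^{(j)}|$ are polynomially bounded in $N$ for all $l$ and $2\le j\le k$, then $B$ can be chosen with $\log B=O(\log N)$. Here $1/\sigma$ is controlled because $\lambda_2\ge\Delta_2$. This gives the snapshot count stated in the abstract.

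## III. A matching lower bound

### A. A network of coupled cycles

Fix $k\ge2$ and $0<\gamma<1$, and let $N=kM$ with $M\ge4$ even. The nodes are the pairs $(p,x)\in\{1,\dots,k\}\times\mathbb Z_M$. Define $M\times M$ matrices by $\mathbf C_{xy}=1/2$ if $x-y=\pm1$ and $\mathbf O_{xy}=2/M$ if $x-y$ is odd, with all other entries zero. Let $\boldsymbol\Pi_i$ be the $k\times k$ matrix that replaces coordinates $i,\dots,k$ by their average and fixes the others. Given numbers $0=\lambda_1<\dots<\lambda_k<\gamma$, set

$$\boldsymbol\Gamma=(\gamma-\lambda_k)\mathbf I+\sum_{i<k}(\lambda_{i+1}-\lambda_i)\boldsymbol\Pi_i,\qquad \mathbf W=(1-\gamma)\,\mathbf I\otimes\mathbf C+\boldsymbol\Gamma\otimes\mathbf O.$$

The matrix $\mathbf W$ is symmetric and nonnegative, with zero diagonal and unit row sums. It defines a weighted complete bipartite graph with $\mathbf L=\mathbf I-\mathbf W$ and $\nu=N$.

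Let $\chi_1=\mathbf 1\in\mathbb R^k$. For $i\ge2$, let $\chi_i$ equal $1$ at positions $i,\dots,k$, equal $-(k-i+1)$ at position $i-1$, and vanish elsewhere. Then $\boldsymbol\Pi_{i'}\chi_i$ is $\chi_i$ for $i'\ge i$ and zero for $i'<i$. Hence $\boldsymbol\Gamma\chi_i=(\gamma-\lambda_i)\chi_i$, and the orthogonal vectors $\psi_i^\pm(p,x)=\chi_i(p)(\pm1)^x$ satisfy

$$\mathbf W\psi_i^\pm=\pm(1-\lambda_i)\psi_i^\pm.$$

On their orthogonal complement, $\mathbf W$ equals $(1-\gamma)\mathbf I\otimes\mathbf C$. The spectrum of $\mathbf L$ thus consists of the numbers $\lambda_i$ and $2-\lambda_i$, $i\le k$, and points of $[\gamma,2-\gamma]$.

Fix $\kappa\ge2$ and put $\varepsilon=N^{-\kappa}$. For large $N$, let $\mathcal G$ be the graph with $\lambda_i=(i-1)/N$. Let $\mathcal G'$, with matrix $\mathbf W'$, be obtained by replacing $\lambda_2$ with $\lambda_2+3\varepsilon$. We observe the node $l=(k,0)$, at which every $\psi_i^\pm$ equals one.

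### B. The number of snapshots required

**Proposition 3.** *Fix $c,k,\gamma,\kappa$, put $g=\operatorname{arccosh}(1/(1-\gamma))$, and let $N\to\infty$.*

*(a) Let $T=\lceil(\kappa+4k+120)(\log N)/g\rceil$. For large $N$ and on either graph, DMD of the mirrored record has an eigenvalue that gives the second Laplacian eigenvalue to within $\varepsilon$, with probability at least $1-1/N$.*

*(b) Let $T\le\kappa_0(\log N)/g$ for a constant $\kappa_0<\kappa+k-\frac32$. The laws of $(u_l(0),\dots,u_l(T-1))$ on $\mathcal G$ and $\mathcal G'$ have total variation distance $o(1)$. Consequently, on one of the two graphs, any estimator of the second eigenvalue from these snapshots attains accuracy $\varepsilon$ with probability at most $\frac12+o(1)$.*

*Proof.* For (a), take $\delta=1/N$. For large $N$ we have $\Delta_2\ge1/(2N)$ and $|v_l^{(2)}|=(k-1)^{-1/2}$, so $B=400N^5$ satisfies (9). Lemma 4 applies with $\gamma'=2-\gamma$ and $m=2k-2$, and its exponent is $g-O(1/N)$. Thus $B^{24}\mathcal E_2(T)=O(N^{116+4k}e^{-gT})\le\varepsilon$, and Proposition 1 applies.

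For (b), we construct a volume preserving change of the initial condition that hides the change of graph. Put $\theta_i=1-(i-1)/N$ and $\theta_2'=\theta_2-3\varepsilon$.

*An interpolation estimate.* Let $L_i$ be the Lagrange polynomials for the $k-1$ points $\theta_i$, $i\ne2$. Rescaling by $N$ shows that $\beta_i=L_i(\theta_2)-L_i(\theta_2')=O(N\varepsilon)$. For a polynomial $f$, define

$$\mathcal R(f)=f(\theta_2)-f(\theta_2')-\sum_{i\ne2}\beta_if(\theta_i).$$

This is the increment, between $\theta_2'$ and $\theta_2$, of $f$ minus its interpolant. That difference has $k-1$ zeros in $\mathcal I=[1-k/N,1]$. Repeated use of Rolle's theorem and the mean value theorem gives

$$|\mathcal R(f)|\le3\varepsilon(k/N)^{k-2}\max_{\mathcal I}|f^{(k-1)}|.$$

Let $f_n(\theta)=\mathcal T_n(\theta/(1-\gamma))$. Its roots are real and smaller than $1-\gamma$, so on $\mathcal I$ we have

$$0\le f_n^{(k-1)}\le f_n^{(k-1)}(1)\le(n/\gamma)^{k-1}e^{ng}.$$

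Hence $|\mathcal R(f_n)|=O(T^{k-1}N^{\kappa_0-\kappa-k+2})$ for $n<T$.

*Compensating vectors.* For large $N$ we have $M\ge4T$. Define a vector $\eta$ by

$$\eta(k,x)=\mathcal R(f_{|x|}),\qquad \eta(k,x+2T)=-\mathcal R(f_{|x|})\qquad(|x|<T),$$

with all other entries zero. Since the shift $2T$ is even, $\eta$ is orthogonal to every $\psi_i^\pm$. The matrix $\mathcal T_n(\mathbf C)$ averages the shifts by $n$ and $-n$, so $(f_n(\mathbf W')\eta)_l=\mathcal R(f_n)$ for $n<T$. By linearity, the same identity holds for every polynomial of degree less than $T$.

Set $h^+=\eta+\sum_{i\ne2}\beta_i\psi_i^+$ and $h^-(p,x)=(-1)^xh^+(p,x)$. Multiplication by $(-1)^x$ conjugates $\mathbf W'$ to $-\mathbf W'$. Therefore

$$(f(\mathbf W')h^\pm)_l=f(\pm\theta_2)-f(\pm\theta_2')\qquad(\deg f<T),\tag{18}$$

and

$$\|h^\pm\|_1=O(T^kN^{\kappa_0-\kappa-k+2})+O(N^2\varepsilon)=o(\sqrt N).\tag{19}$$

*The change of initial condition.* For $\mathbf u\in\mathbb R^N$, put

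$$\xi^\pm=\frac{\mathbf u^T\psi_2^\pm}{\|\psi_2^\pm\|_2^2},\qquad \Theta\mathbf u=\mathbf u+\xi^+h^++\xi^-h^-.$$

The matrices $\mathbf W$ and $\mathbf W'$ agree on the orthogonal complement of $\psi_2^+$ and $\psi_2^-$. By (18), $(f(\mathbf W)\mathbf u)_l=(f(\mathbf W')\Theta\mathbf u)_l$ whenever $\deg f<T$. The wave at time $t$ is a polynomial of degree $t$ in the adjacency matrix applied to the initial condition. Thus $\mathcal G$ started from $\mathbf u$ and $\mathcal G'$ started from $\Theta\mathbf u$ produce the same $T$ snapshots at $l$.

Both $h^+$ and $h^-$ are orthogonal to $\psi_2^+$ and $\psi_2^-$. Hence $(\Theta-\mathbf I)^2=0$ and $\det\Theta=1$. For $\mathbf u$ uniform on the unit cube, the total variation distance between the laws of $\mathbf u$ and $\Theta\mathbf u$ is therefore $\Pr(\Theta\mathbf u\notin[0,1]^N)$.

The variables $\xi^\pm$ have mean zero and variance at most $1/(12N)$. If both have modulus at most $A/\sqrt N$, then a coordinate $u_i$ can leave $[0,1]$ only when it is within $2A|h_i^+|/\sqrt N$ of an endpoint. Consequently, for every $A>0$,

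$$\Pr(\Theta\mathbf u\notin[0,1]^N)\le\frac1{6A^2}+\frac{4A\|h^+\|_1}{\sqrt N}.$$

By (19), this tends to zero if $A$ tends to infinity slowly enough. No number is within $\varepsilon$ of both second eigenvalues, so the two success probabilities of any estimator sum to at most $1+o(1)$. ∎

**Remark 3.** The ratio of the two counts in Proposition 3 tends to one as $\kappa\to\infty$. The exponent $g$ attained by the mirrored record is therefore optimal. The ratio is also bounded by an absolute constant for all $k$ and $\kappa$. Since $\sqrt\gamma\le g\le2\sqrt\gamma$ for $\gamma\le1/2$, the order $(k\log N+\log(1/\varepsilon))/\sqrt\gamma$ is optimal as well. The lower bound concerns eigenvalue estimation from one node's record. It does not restrict protocols that exchange other messages.

## IV. Comparison with existing decentralized methods

Table I lists the record lengths of the methods that recover spectral information from a node's own time series.

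**Table I.** Number of local snapshots. The last row assumes the conditions of Proposition 2 and Remark 2.

| Method | Snapshots | Output |
|---|---|---|
| Wave equation and FFT [2] | at least of order $1/\sqrt{\lambda_2}$ | approximate eigenpairs |
| Wave equation and DMD [3] | $4N$ | all observable eigenpairs, exactly |
| First order dynamics [5], [6] | $2N$ | observable eigenvalues (and entries in [6]), exactly |
| Proposition 2 | $O\bigl((k\log N+\log\frac1\varepsilon)/\sqrt{\lambda_{k+1}-\lambda_k}\bigr)$ | first $k$ eigenpairs within $\varepsilon$, exact signs |

The FFT must observe several periods of the slowest wave, and decentralized orthogonal iteration [17] runs for at least a mixing time. Both become slower as the clusters become more weakly coupled. A small $\lambda_2$ increases (16) only through $\log B$. For the graph $\mathcal G$ of Section III with $k=2$, the FFT requires order $\sqrt N$ snapshots and the guarantee of [3] requires $4N$. Algorithm 1 requires $O(\log N)$, a vanishing fraction of one period of the slowest wave.

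Averaging dynamics also find communities in logarithmic or polylogarithmic time on well clustered graphs [18], [19]. Those results concern the recovery of an underlying partition. Proposition 2 makes only spectral assumptions and returns the individual eigenvalues and eigenvector entries.

Klus and Zhu [6] ask in particular whether the number of delays can be lowered in terms of the diameter. For the wave equation, Proposition 2 lowers it in terms of the spectral gap. The graphs of Section III have diameter two, so no bound in terms of the diameter alone is possible.

## V. Conclusions

We have extended the exact recovery theorem of [3] to square delay matrices of every size $K\ge3$. With high probability, local DMD approximates the eigenvalues and eigenvector entries at a rate governed by polynomial approximation on the Laplacian spectrum. Under a spectral gap and the conditions of Remark 2, this reduces the guaranteed record length from linear to logarithmic in $N$. For eigenvalue estimation, the resulting order and the exponent of the mirrored record are optimal in the worst case.

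As in [3], the analysis assumes exact data and exact arithmetic. The exponent $24$ in Proposition 1 has not been optimized, so the numerical constants are conservative. Measurement noise and the rectangular delay matrices used in some experiments of [3] remain to be analyzed.
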